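# Reduction to Uniprocessor: From $\log m$ to $\log\log m$ Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RUN algorithm schedules implicit-deadline tasks that fully utilize $m$ identical processors. It alternates packing and dual operations until only uniprocessor problems remain, and $O(\log m)$ such reduction levels are known to suffice. We show that, when the packings are chosen as well as possible, the worst-case number of levels is $3\log_{2+\sqrt3}\ln m+O(1)$. For rational utilizations, packings meeting this bound can be computed in polynomial time. The usual decreasing fit heuristics need $(1+o(1))\ln m/\ln\ln m$ levels in the worst case, and minimizing the number of bins at every level does no better. With the new packings and unchanged run-time rules, RUN incurs $O(\log\log m)$ preemptions per job on average. For fixed-utilization tasks, no off-line choice of packings improves this order in the worst case.

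## I. Introduction

### A. Motivation

Regnier, Lima and Massa [1] turn a multiprocessor scheduling problem into uniprocessor problems by repeating two operations. Tasks are first packed into bins of capacity one. Each bin is then replaced by a dual server whose utilization is the free space of the bin. The resulting algorithm, later named RUN [2], [3], meets all deadlines at full utilization. Its overhead is governed by the number of repetitions, called reduction levels.

RUN is correct however the bins are packed, so standard heuristics are used. These try to leave little free space. Here, though, the free spaces are the items of the next packing problem, and how well they fit together also matters.

As an example, take 315 tasks of utilization $86/315$ on 86 processors. Packing them into the minimum of 105 bins, and continuing greedily, takes three levels. A suitable packing into 110 bins leads to only two (Section IV-D). This raises the question of how many levels are needed when the packings are chosen with the later levels in mind.

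### B. Contribution

Let $L(m)$ be the least number of levels that suffices for every task set of total utilization $m$. We prove that

$$L(m)=3\log_\rho\ln m+O(1),\qquad \rho=2+\sqrt3 .$$

The leading term is about $1.579\log_2\log_2m$. The upper bound uses only packings admitted by [1]. The lower bound holds even if bins may be left arbitrarily empty. The decreasing first-fit, best-fit and worst-fit heuristics all have worst case $(1+o(1))\ln m/\ln\ln m$.

The same orders govern preemptions. For fixed-utilization tasks, the worst-case average number of preemptions per job in RUN is $\Theta(\log\log m)$ with the best off-line packings, and $\Theta(\log m/\log\log m)$ with those heuristics. The previous bound was $O(\log m)$ [2], [3].

The proofs rest on one observation. If all tasks have utilization $u$, each server corresponds to a fraction approximating $u$, from below at even levels and from above at odd levels. Greedy packing follows the Pierce expansion of $u$, whereas a good packing can follow its continued fraction. We then show that unequal utilizations add only a constant to the worst-case number of levels.

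These results are asymptotic. Our additive constant is large, and we claim no practical gain at present processor counts.

### C. Structure

Section II fixes the model and Section III analyzes greedy packing. Section IV determines $L(m)$. Section V derives the bounds on preemptions. Earlier work is discussed in Section VI, and Section VII concludes.

## II. System Model and Notation

### A. Tasks and Reductions

A *fixed-utilization task* has a utilization $\mu\in(0,1]$ and a discrete, unbounded set of deadlines starting at time $0$. Between consecutive deadlines $r<d$ it has one job, which requires $\mu(d-r)$ time units. Periodic tasks are a special case. As in [1], the total utilization of a task set $\mathcal T$ equals the number $m$ of processors. Tasks count as servers, and only utilizations matter until Section V.

**Definition II.1 (Packing).** A *grouping* of a set of servers is a partition into bins, each of *load* (total utilization) at most one. It is a *packing* if any two bins have total load greater than one. A bin of load one is a *unit bin*.

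**Definition II.2 (Reduction).** Let $\mathcal T_0=\mathcal T$. Given $\mathcal T_h$, choose a packing of it. Each bin of load $x<1$ contributes a *dual server* of utilization $1-x$ to $\mathcal T_{h+1}$, and unit bins leave the system. The resulting *reduction* has $p$ *levels* if $\mathcal T_p$ is the last nonempty set. A *loose reduction* is defined in the same way with groupings in place of packings.

Each $\mathcal T_h$ has integer total utilization. We write $\ell(\mathcal T)$ for the least number of levels of a reduction of $\mathcal T$, so $L(m)$ is the maximum of $\ell(\mathcal T)$. Tasks of utilization one occupy their own bins and leave at once. Any example can therefore be padded to a larger $m$.

The next lemma is essentially the convergence argument of [1].

**Lemma II.1.** *In every reduction, $|\mathcal T_1|<2m$. For $h\ge1$, any two servers of $\mathcal T_h$ have total utilization below one, and at most $\log_2|\mathcal T_h|$ levels follow a nonempty level $h$.*

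*Proof.* The bins of a packing of $\mathcal T$ have average load above $1/2$, which gives the first claim. The second follows from Definition II.1. It implies that at most one bin in a packing of $\mathcal T_h$ is a singleton. Hence $|\mathcal T_{h+1}|-1\le(|\mathcal T_h|-1)/2$. By integrality, a nonempty level $h\ge1$ has at least two servers. ∎

### B. Server Trees

**Definition II.3 (Server Tree).** A *server tree* is a rooted tree whose leaves are tasks, all at the same depth, and in which the rule

$$\mu(w)=1-\sum_{c\text{ child of }w}\mu(c)\tag{1}$$

gives each internal node a nonnegative utilization. The *height* of a node is its distance to the leaves below it. Its *size* is the number of those leaves.

A loose reduction is a forest of server trees. A bin at level $h$ is a node of height $h+1$, and a unit bin is a node of utilization zero.

By induction on (1), a node of height $h$ and size $b$ satisfies

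$$\mu(w)=(-1)^h(b\bar u-a),\tag{2}$$

where $\bar u$ is the mean utilization of its leaves and the integer $a$ depends only on the shape of the subtree.

### C. Continued Fractions

The convergents $a_k/q_k$ of $u=[0;c_1,c_2,\dots]$ are in lowest terms, with $q_{-1}=0$, $q_0=1$ and $q_{k+1}=c_{k+1}q_k+q_{k-1}$. Whenever $q_{k+1}$ is defined,

$$\frac1{2q_kq_{k+1}}\le(-1)^k\Big(u-\frac{a_k}{q_k}\Big)\le\frac1{q_kq_{k+1}}.\tag{3}$$

These facts are standard [4].

## III. Greedy Packing

An *any-fit* rule places servers one at a time and opens a new bin only when the current server fits in no open bin. It always produces a packing. The rule is *decreasing* if it takes the servers in order of nonincreasing utilization, as does the worst-fit rule used in [1].

**Lemma III.1.** *Let $k$ be a positive integer, and suppose that at most $e$ servers have utilization above $1/k$. Under a decreasing any-fit rule, all but at most $e+1$ bins have at least $k$ members and load above $k/(k+1)$.*

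*Proof.* Let $x$ be the utilization of the server that opens the last bin. Consider another bin that has no member above $1/k$. When the last bin is opened, the members of this bin lie in $[x,1/k]$ and its load exceeds $1-x\ge1-1/k$. So it has at least $k$ members. If $x\le1/(k+1)$, its load exceeds $1-x\ge k/(k+1)$. Otherwise its load is at least $kx>k/(k+1)$. ∎

**Theorem III.1 (Greedy Reduction).** *Every decreasing any-fit rule needs $(1+o(1))\ln m/\ln\ln m$ levels in the worst case. The lower bound also holds for every any-fit rule, and for every rule that minimizes the number of bins at each level.*

*Proof.* By Lemma III.1 and induction, at most $h$ servers of $\mathcal T_h$ exceed $1/(h+1)$, and

$$|\mathcal T_{h+1}|\le\frac{|\mathcal T_h|}{h+1}+h+1 .$$

Hence $|\mathcal T_h|\le 2m/h!+2h$ for $h\ge1$. Once $h!\ge2m$, Lemma II.1 leaves only $O(\log h)$ further levels. This gives the upper bound.

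For the lower bound, fix $p\ge1$ and put

$$u_p=\frac1{p+2},\qquad u_h=\frac{1-u_{h+1}}{h+1}\quad(0\le h<p).$$

Downward induction gives $1/(h+2)<u_h<1/(h+1)$ for $h<p$. Take $n=(p+2)\,p!$ tasks of utilization $u_0$.

If level $h<p$ has $n/h!$ servers of utilization $u_h$, each of the stated rules puts exactly $h+1$ in every bin. This produces $n/(h+1)!$ servers of utilization $u_{h+1}$. Level $p$ forms one unit bin. The total utilizations of consecutive levels add up to an integer, so $nu_0$ is an integer. It is at most $(p+2)!$. Choose the largest $p$ with $(p+2)!\le m$ and pad. ∎

## IV. Optimal Packing

We first construct task sets that are hard for every grouping. A matching construction is then given for equal utilizations and extended to all task sets.

### A. Lower Bound

**Lemma IV.1.** *Consider a loose reduction of $n\ge2$ tasks with a common utilization $u$ whose reduced denominator is $n$.*

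1. *A unit bin has size $n$.*
2. *Let $w\in\mathcal T_h$ have size $b\le q_{k+1}/2$. Then $b/\mu(w)\le2q_kq_{k+1}$. If $k\not\equiv h\pmod2$, then $b/\mu(w)\le2q_kb$.*

*Proof.* By (2), a node of size $b$ has utilization zero only if $bu$ is an integer. This proves the first claim.

For the second, (2) gives $\mu(w)/b=(-1)^h(u-a/b)>0$. If $a/b\ne a_k/q_k$, then

$$\Big|u-\frac ab\Big|\ge\frac1{bq_k}-\frac1{q_kq_{k+1}}\ge\frac1{2bq_k},$$

and both bounds hold. If $a/b=a_k/q_k$, then (3) forces $k\equiv h\pmod 2$ and gives the first bound. ∎

Since loads are at most one, the size of a bin is at most the largest ratio $b/\mu(w)$ among its members. The lemma thus limits how fast sizes can grow.

**Theorem IV.1 (Lower Bound).** *For every $J\ge1$ there is a task set of total utilization at most $\exp(6\rho^J)$ all of whose loose reductions have at least $3J$ levels.*

*Proof.* Let $c_1=1$ and $y_0=1$. For $j\ge0$ define successively

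$$x_j=q_{3j+1},\quad c_{3j+2}=4y_j,\quad c_{3j+3}=4x_j,\quad c_{3j+4}=1,\quad y_{j+1}=2q_{3j+2}q_{3j+3}.$$

The recurrence for the denominators gives

$$4x_jy_j\le q_{3j+2}\le5x_jy_j,\qquad 4x_jq_{3j+2}\le q_{3j+3}\le5x_jq_{3j+2}.\tag{4}$$

Take $n=q_{3J+2}$ tasks of utilization $a_{3J+2}/n$.

Suppose that $j<J$ and that nodes of height $3j$ have size at most $y_j$, as is true for $j=0$. Apply Lemma IV.1 three times. Its size hypothesis holds each time by (4).

- With $h=3j$ and $k=3j+1$, the parities differ. Nodes of height $3j+1$ have size at most $2x_jy_j$.
- With $h=k=3j+1$, nodes of height $3j+2$ have size at most $2x_jq_{3j+2}$.
- With $h=k=3j+2$, nodes of height $3j+3$ have size at most $y_{j+1}$.

All these bounds are at most $y_J<n$. So no unit bin appears before level $3J$, and $\mathcal T_{3J}$ is nonempty.

It remains to bound $n$. By (4), $x_{j+1}\le50x_j^2y_j$ and $y_{j+1}\le250x_j^3y_j^2$. With $X_j=\ln(8x_j)$ and $Y_j=\ln(8y_j)$, this yields

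$$X_{j+1}\le2X_j+Y_j,\qquad Y_{j+1}\le3X_j+2Y_j .$$

Hence $\sqrt3X_j+Y_j$ grows by a factor of at most $\rho$ in each step. Its initial value is below $6$, so $\ln n\le X_J+Y_J\le6\rho^J$. ∎

### B. Equal Utilizations

Fix an irrational $\alpha\in(0,2^{-12})$, with convergents $a_k/q_k$. The aim of this subsection is a shallow tree, built from tasks of utilization $\alpha$, whose root has very small utilization. Let $v_h(b)$ be the fractional part of $(-1)^hb\alpha$.

**Definition IV.1 (Window).** A positive integer $b$ is *$h$-realizable* if there is a server tree of height $h$, with $b$ leaves of utilization $\alpha$, in which each node of height $i\ge1$ has utilization at most $2^{-i-2}$. A real $B$ is an *$h$-window* if every integer $b\in[B,4B]$ with $v_h(b)\le2^{-h-2}$ is $h$-realizable.

By (2), the root of such a tree has utilization $v_h(b)$.

**Lemma IV.2.** *The number $16/\alpha$ is a $2$-window.*

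*Proof.* Let $b\in[16/\alpha,64/\alpha]$ satisfy $v_2(b)\le1/16$. Put $t=\lceil b\alpha\rceil\in[17,64]$ and $v=t-b\alpha\in[15/16,1)$. Divide $b$ tasks as evenly as possible among $t$ bins. The free space of each bin differs from $v/t$ by less than $\alpha$, so it lies in $(0,1/8)$. The free spaces add up to $v$. The $t$ dual servers therefore fit in one bin, whose dual has utilization $1-v=v_2(b)$. ∎

The next lemma is the central step. It reaches, up to constant factors, both size limits of Lemma IV.1.

**Lemma IV.3.** *Let $h\ge2$ and let $B\ge16/\alpha$ be an $h$-window. Choose $k$ with $q=q_k\le B<q'=q_{k+1}$, and assume $q\ge2^{h+8}$. Then*

$$B'=\begin{cases}qq'/8&\text{if }k\equiv h\pmod 2,\\ qB/8&\text{otherwise}\end{cases}\tag{5}$$

*is an $(h+1)$-window. Moreover, some $h$-realizable $b^*\le4B$ has $v_h(b^*)\le4B/B'$.*

*Proof.* Take an integer $b\in[B',4B']$ with $v=v_h(b)\ge7/8$. We split $b$ into $t=\lfloor b/(2B)\rfloor$ realizable parts whose utilizations add up to $v$. Since $B'\ge qB/8$,

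$$t\ge\frac{B'}{4B}\ge\frac q{32},\qquad 2B\le\frac bt\le3B .$$

Write $(-1)^h\alpha=a/q+\eta$ with $a=(-1)^ha_k$. By (3), $|\eta|\le1/(qq')$, and $\eta>0$ exactly when $k\equiv h\pmod 2$. Then $v=j/q+b\eta$ for an integer $j\equiv ab\pmod q$.

For $0\le i\le t$, let $j_i=\lfloor ij/t\rfloor$, and let $s_i$ be the least integer with

$$s_i\ge ib/t,\qquad as_i\equiv j_i\pmod q .$$

As $a$ and $q$ are coprime, $0\le s_i-ib/t<q$. Also $s_0=0$ and $s_t=b$. For $1\le i\le t$ put

$$b_i=s_i-s_{i-1},\qquad z_i=\frac{j_i-j_{i-1}}q+b_i\eta .$$

Then $\sum b_i=b$, $\sum z_i=v$, and $z_i\equiv(-1)^hb_i\alpha\pmod1$. Furthermore,

$$\Big|b_i-\frac bt\Big|<q,\qquad\Big|z_i-\frac vt\Big|<\frac1q+q|\eta|<\frac2q.\tag{6}$$

Thus $b_i\in[B,4B]$ and $z_i<34/q<2^{-h-2}$. We check that $z_i>0$.

*Case 1: $k\equiv h\pmod 2$.* Here $0<b\eta\le4B'/(qq')=1/2<v$. So $j>0$, the $j_i$ are nondecreasing, and $z_i\ge b_i\eta>0$.

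*Case 2: $k\not\equiv h\pmod 2$.* Here $t\le q/4$. So $v/t>2/q$, and (6) gives $z_i>0$.

Therefore $z_i=v_h(b_i)$, and every $b_i$ is $h$-realizable. Giving their trees a common parent produces a tree of size $b$ with root utilization $1-v=v_{h+1}(b)$. This applies to every $b\in[B',4B']$ with $v_{h+1}(b)\le2^{-h-3}$, so $B'$ is an $(h+1)$-window.

Finally, $v_h$ moves modulo one in steps of $\alpha$, and $[B',4B']$ has length at least $48/\alpha$. Some $b$ in this interval thus has $v_h(b)\ge7/8$. One of its parts has $z_i\le1/t\le4B/B'$. ∎

The growth of the windows is controlled by a continuant. Up to a constant factor, the following bound is a special case of a result of Kan [5]. We include a short proof.

**Lemma IV.4.** *Let $K_{-1}=1$, $K_0=2$ and $K_{i+1}=d_iK_i+K_{i-1}$, where each $d_i\in\{1,2\}$. Then $K_i\ge\rho^{(d_0+\dots+d_{i-1})/3}$.*

*Proof.* Put $\lambda=\rho^{1/3}$, $r_-=(\sqrt3-1)/2$ and $r_+=\sqrt3-1$. We have $1/(1+r_-)=r_+$ and $1/(2+r_+)=r_-$. By induction, every ratio $K_{i-1}/K_i$ lies in $[r_-,r_+]$. Define

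$$\theta=\frac{\lambda-1-r_-}{1-\lambda r_-}=0.428\ldots,\qquad f_d(r)=\frac{d+r+\theta}{1+\theta r}.$$

The choice of $\theta$ gives $f_1(r_-)=\lambda$. Also $f_1(r_-)f_2(r_+)=(1+r_-)(2+r_+)=\rho$, so $f_2(r_+)=\lambda^2$.

Since $\theta(1+\theta)<1<\theta(2+\theta)$, the function $f_1$ is increasing and $f_2$ is decreasing. Hence $f_d\ge\lambda^d$ on $[r_-,r_+]$ for $d=1,2$.

Now $\Phi_i=K_i+\theta K_{i-1}$ satisfies $\Phi_{i+1}/\Phi_i=f_{d_i}(K_{i-1}/K_i)\ge\lambda^{d_i}$. The claim follows from $\Phi_0\ge2$ and $\Phi_i\le2K_i$. ∎

**Lemma IV.5.** *For every $N\ge3$ there are a height $h\le3\log_\rho\ln N+4$ and an $h$-realizable $b\le N$ with $v_h(b)\le64N^{-1/4}$.*

*Proof.* Put $B_2=16/\alpha$ and obtain $B_{h+1}$ from $B_h$ by (5). Let $Q_h\le B_h<Q'_h$ be the two denominators used. Then $Q_h\ge q_1\ge2^{12}$ and

$$2^9B_h\le B_hQ_h/8\le B_{h+1}\le Q_hQ'_h/8.\tag{7}$$

Call $h\ge3$ *fresh* if $Q_h\ne Q_{h-1}$. In that case $Q_h\ge Q'_{h-1}>B_{h-1}$.

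If the first case of (5) applies at $h$, then $B_{h+1}\ge Q'_h$ and $h+1$ is fresh. If $h+1$ is not fresh, the second case applied at $h$, so the first case applies at $h+1$. Consequently, of any two consecutive heights from $3$ onward, at least one is fresh.

*Windows.* For $h\ge4$ it follows that $Q_h>B_{h-2}\ge2^{16+9(h-4)}\ge2^{h+8}$. The bound $Q_h\ge2^{h+8}$ also holds for $h=2,3$. By Lemmas IV.2 and IV.3, every $B_h$ is an $h$-window.

*Growth.* Let $h_0<h_1<\cdots$ be the fresh heights. Then $h_0\le4$ and $d_i=h_{i+1}-h_i\in\{1,2\}$. Put $\beta_h=\ln(B_h/8)>3$. By (7) and freshness,

$$\beta_{h_i+s}\ge\beta_{h_i}+s\,\beta_{h_i-1}\qquad(s\ge0).$$

Induction on $i$ gives $\beta_{h_i-1}\ge K_i$ and $\beta_{h_i}\ge K_i+K_{i-1}$. For $h\ge3$, one of $h,h+1$ is fresh, so Lemma IV.4 yields

$$\ln B_h\ge\rho^{(h-4)/3}.\tag{8}$$

This holds trivially for $h=2$.

*Denominators.* We have $B_2\le16(q_1+1)\le Q_2^2$. By (7), $B_h\le Q_h^2$ also holds at fresh heights. At any other height, $h-1$ is fresh or equals $2$, and $B_h=B_{h-1}Q_h/8$. Thus $B_h\le Q_h^3$ for all $h\ge2$.

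*Conclusion.* If $B_2>N/4$, then $\alpha<64/N$, and a single leaf suffices. Otherwise take the last $h$ with $B_h\le N/4$. It obeys the height bound by (8). The ratio $\gamma=B_{h+1}/B_h$ is at least $Q_h/8$, so

$$N/4<\gamma B_h\le\gamma Q_h^3\le512\gamma^4 .$$

Lemma IV.3 provides an $h$-realizable $b\le N$ with $v_h(b)\le4/\gamma<64N^{-1/4}$. ∎

### C. Arbitrary Utilizations

Two obstacles remain. An actual task set need not contain enough equal tasks to fill the trees above. Also, leftover tasks produce light bins, which a packing may be forced to merge with carefully built ones. The next two lemmas deal with these obstacles in turn.

**Definition IV.2 (Tight Tree).** A server tree is *tight* if each node of height $h\ge1$ has utilization at most $2^{-h-1}$.

**Lemma IV.6.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $\mathcal T$ have at most $n$ tasks, at most $2^{12}$ of them with utilization above $2^{-12}$. Then for some integer $P\le3\log_\rho\ln n+C$, the set $\mathcal T$ is the leaf set of a forest of tight trees of height at most $P$ in which the roots of height $h$ have total utilization*

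$$R_h\le C(P+1-h)\qquad(0\le h\le P).$$

*Proof.* Let $\kappa=3\log_\rho2>1$ and

$$N_j=2^{2^j},\qquad g_j=N_j^{-1/8},\qquad H_j=\lceil\kappa j\rceil+4,\qquad P_j=H_j+49 .$$

Fix an absolute $j_0\ge3$ such that $65N_j^{-1/4}\le g_j\le2^{-P_j-2}$ for all $j\ge j_0$. Let $J\ge j_0$ be least with $n\le2N_J^6$, and put $P=P_J$. Then $P\le3\log_\rho\ln n+O(1)$.

Set aside the tasks above $2^{-12}$. The others are used in stages $j=J,J-1,\dots,j_0$, which build disjoint trees. Stage $j$ starts with at most $2N_j^6$ unused tasks. We describe it with $N=N_j$ and $g=g_j$.

*Building trees.* Cut $[0,2^{-12}]$ at all fractions of denominator at most $N$ and at all multiples of $N^{-2}$. This gives at most $2N^2$ closed cells. Assign each unused task to one cell containing its utilization.

In the interior of each cell choose an irrational $\alpha$, and take the tree given by Lemma IV.5. Its height is at most $H_j$. Fill as many copies of its shape as possible with tasks of the cell. Fewer than $N$ tasks per cell remain, hence at most $2N^3=2N_{j-1}^6$ in total.

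Consider (2) for a node of a copy. The mean $\bar u$ lies in the cell, and $a/b$ is not in the interior of the cell. So the utilization of the node is still nonnegative. It differs from its value at $\alpha$ by at most $bN^{-2}\le1/N\le 2^{-P_j-2}$. Each copy is therefore tight, with root utilization at most $65N^{-1/4}\le g$.

*Joining roots.* For $h=0,1,2,\dots$, pack the current height-$h$ roots of this stage by first fit. Every bin except the last has load above $1-g$. Since $1/g$ is an integer, such a bin has at least $1/g$ members. Give them a parent, whose utilization is below $g$. The members of the last bin remain roots permanently.

The stage has at most $2N^6$ nodes of height $H_j$, and each further height divides this number by at least $1/g$. As $2N^6g^{49}=2g<1$, all its heights are below $P_j$. Its trees are thus still tight.

*Counting roots.* A stage contributes at most $1$ to $R_h$, and contributes only if $P_j\ge h$. The $P_j$ are distinct integers, so at most $P+1-h$ stages contribute. The tasks set aside or never used become roots of height zero. There are at most $2^{12}+2N_{j_0}^3$ of them, which is an absolute constant. ∎

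**Lemma IV.7.** *Let $\mathcal T$ have integer total utilization and at most one task above $1/2$. If $\mathcal T$ is the leaf set of a forest as in Lemma IV.6, then $\ell(\mathcal T)\le P+O(1)$.*

*Proof.* We build a reduction that follows the forest wherever it can. Each forest node will be either *kept* or *lost*, and all leaves are kept. A kept node of height $h$ and positive utilization is a server of $\mathcal T_h$. A kept node of utilization zero stands for a unit bin that has left, and is placed in no bin. The remaining servers of $\mathcal T_h$ are *extra*.

Pack $\mathcal T_h$ in three steps.

1. For each forest node $w$ of height $h+1$, put its kept children in a bin, discarding the bin if it is empty. Call the bin *intact* if no child of $w$ is lost.
2. Pack the extra servers and the kept roots of height $h$ into new bins by decreasing first fit.
3. While two bins have total load at most one, merge them.

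The result is a packing. A node $w$ is kept if its bin is intact and takes part in no merge. Otherwise it is lost.

Let $e_h$ be the number of lost nodes of height $h$, and $M_h$ their total utilization in the forest. Let $E_h$ be the total utilization of the extra servers of $\mathcal T_h$. Initially $e_0=M_0=E_0=0$. Tightness gives $M_h\le2^{-h-1}e_h$.

*Lost nodes.* Call a bin *light* if its load is at most $1/2$. At most one server of $\mathcal T_h$ exceeds $1/2$, by hypothesis or by Lemma II.1. By Lemma III.1, all but at most two bins of step 2 have load above $2/3$.

An intact bin has load at least $3/4$. A bin of step 1 can be light only if the lost children of its node have total utilization at least $1/4$. So there are at most $2+4M_h$ light bins before step 3.

Every merge involves a light bin, lowers the number of light bins, and destroys at most one intact bin. Each lost node has at most one parent. Hence

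$$e_{h+1}\le e_h+2+4M_h\le(1+2^{1-h})e_h+2 .$$

Since $\prod_{h\ge1}(1+2^{1-h})<8$, we obtain $e_h\le16h$ and $M_h\le4$.

*Extra servers.* The quantity $E_{h+1}$ is the total free space of the bins that do not belong to kept nodes. Merging only lowers free space, so we bound it before step 3.

The bins of step 1 that belong to lost nodes have free space at most $M_{h+1}+M_h\le8$. In step 2, all but at most two bins have free space less than half their load. Therefore

$$E_{h+1}\le\frac{E_h+R_h}2+10,$$

and so

$$E_{P+1}\le20+C\sum_{i\ge1}i\,2^{-i}=20+2C .$$

All servers of $\mathcal T_{P+1}$ are extra, so this set has bounded total utilization. By Lemma II.1, a bounded number of further levels completes the reduction. ∎

**Theorem IV.2 (Optimal Reduction).** *For $m\ge2$,*

$$L(m)=3\log_{2+\sqrt3}\ln m+O(1).$$

*The same formula holds for loose reductions. For rational utilizations, a reduction meeting the upper bound can be computed in polynomial time.*

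*Proof.* For large $m$, the lower bound follows from Theorem IV.1 with $J=\lfloor\log_\rho((\ln m)/6)\rfloor$, after padding.

For the upper bound, first perform $2^{12}$ levels of decreasing first fit. Fewer than $2m$ servers remain, and at most one exceeds $1/2$. As in Theorem III.1, at most $2^{12}$ of them exceed $2^{-12}$. Treat these servers as tasks and apply Lemmas IV.6 and IV.7 with $n=2m$.

For the running time, only the trees of Lemma IV.5 need comment. Every $N$ used is at most $\max(N_{j_0},n^{1/3})$. Choose each $\alpha$ in $\mathbb Q(\sqrt2)$ with $O(\log N)$ bits, so that comparisons are exact.

Given the $h$-realizable numbers up to $N$, the knapsack recurrence finds, for each $b\le N$, the minimum of $\sum v_h(b_i)$ over all splittings of $b$ into such numbers. All these sums are congruent to $v_h(b)$ modulo one. So $b$ is $(h+1)$-realizable exactly when the minimum is below one and $v_{h+1}(b)\le2^{-h-3}$. This finds the required trees in polynomial time. ∎

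### D. Illustration

Table I returns to the 315 tasks of utilization $86/315$. The second reduction leaves fifteen bins one task short. Each of them yields a dual server of utilization $143/315$, which almost completes a bin when joined by three servers of utilization $57/315$. Lemma IV.3 produces such complementary sizes systematically.

**Table I.** Two reductions of the same task set, in units of $1/315$. The entry $r\times x$ means $r$ copies of $x$.

| | Greedy packing | Packing with five more bins |
|---|---|---|
| $\mathcal T_0$ | $315\times86$ | $315\times86$ |
| loads | $105\times258$ | $95\times258,\ 15\times172$ |
| $\mathcal T_1$ | $105\times57$ | $95\times57,\ 15\times143$ |
| loads | $21\times285$ | $10\times285,\ 15\times314$ |
| $\mathcal T_2$ | $21\times30$ | $10\times30,\ 15\times1$ |
| loads | $300,\ 300,\ 30$ | $315$ |
| $\mathcal T_3$ | $15,\ 15,\ 285$ | |
| loads | $315$ | |

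## V. Assessment

We now assess the packings analytically, by the long-run average number of preemptions per job. The reduction is fixed off-line, and the run-time rules are those of RUN [2], [3]:

- A server inherits the deadlines of all tasks below it.
- A unit bin always executes. Any other bin executes exactly when its dual server does not.
- An executing bin runs the member of earliest deadline among those with budget left. An idle bin runs none.

We use two results from [2], [3]. First, at full utilization every server $w$ executes for exactly $\mu(w)(d-r)$ between consecutive deadlines $r<d$. Second, a reduction with $p$ levels causes at most $\lceil(3p+1)/2\rceil$ preemptions per job on average.

Let $\chi_w(t)\in\{0,1\}$ indicate whether node $w$ executes, with $\chi_w=0$ for the zero-utilization node of a unit bin. Every internal node then satisfies

$$\chi_w+\sum_{c\text{ child of }w}\chi_c=1.\tag{9}$$

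A node is *branching* if it has at least two children. Let $D(\tau)$ be the number of branching ancestors of task $\tau$.

**Lemma V.1.** *Let $T$ be a positive integer, and suppose that all $n$ tasks have deadlines at $0$ and $T$. Suppose that the deadlines of $\tau$ in between are all the integers, and that no other task has a deadline in between. Then at least $D(\tau)T/2-n$ preemptions occur in $[0,T)$.*

*Proof.* Let $w$ be a branching ancestor of $\tau$, and let $c$ be its child on the path to $\tau$. Both inherit the deadlines of $\tau$. Summing over the other children $c'$ of $w$, the function

$$f=\sum_{c'}\chi_{c'}=1-\chi_w-\chi_c$$

takes values in $\{0,1\}$. Its integral between consecutive integers is $\sum_{c'}\mu(c')\in(0,1)$. So $f$ changes value inside each of the $T$ unit intervals.

By (9), $f$ is determined by which tasks below the nodes $c'$ execute. These tasks therefore start or stop at least $T$ times in total. Different ancestors $w$ give disjoint sets of tasks. Each of these tasks has one job in $[0,T)$, and a job preempted $s$ times starts or stops at most $2s+2$ times. ∎

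**Lemma V.2.** *Let $u$ be a convergent of $[0;1,1,1,\dots]$ with denominator $n$. In every reduction of $n$ tasks of utilization $u$, the mean of $D(\tau)$ is $\Omega(\log\log n)$.*

*Proof.* We first show that a server of size $b$ has utilization at least $1/(16b)$. If $2b>n$, this holds because its utilization is a positive multiple of $1/n$. Otherwise choose $k$ with $q_k<2b\le q_{k+1}$. Since $q_{k+1}\le2q_k$, Lemma IV.1 gives $b/\mu\le16b^2$.

It follows that a node of size $b$ has at most $16b^{1/3}$ children of size at most $b^{1/3}$. Together they hold at most a fraction $16b^{-1/3}$ of its leaves.

By Lemma IV.1, the reduction is a single tree. Put

$$d=\lfloor\tfrac12\log_3\ln n\rfloor,\qquad z=\exp\sqrt{\ln n}\le n^{3^{-d}} .$$

Follow the path from the root to a uniformly random leaf. Sizes change only at branching nodes. At a branching node of size $b\ge z$, the next size exceeds $b^{1/3}$, except with conditional probability at most $16z^{-1/3}$. So the path meets at least $d$ branching nodes with probability at least $1-16dz^{-1/3}=1-o(1)$. ∎

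**Theorem V.1 (Preemptions).** *Consider RUN on $m$ fully utilized processors, as $m\to\infty$.*

1. *With the reduction of Theorem IV.2, every set of fixed-utilization tasks incurs $O(\log\log m)$ preemptions per job on average.*
2. *Some set of fixed-utilization tasks incurs $\Omega(\log\log m)$ preemptions per job under every off-line reduction. If the reduction is chosen from the utilizations alone, periodic tasks suffice.*
3. *Under every decreasing any-fit rule, the worst-case average is $\Theta(\log m/\log\log m)$. Periodic tasks attain this order.*

*Proof.* The upper bounds follow from Theorems III.1 and IV.2 and the bound $\lceil(3p+1)/2\rceil$.

For the second claim, take the tasks of Lemma V.2 with $n$ the largest Fibonacci number not exceeding $m$, and pad. Divide time into phases of length $T$, and give every task a deadline at each phase boundary. Let the $n$ original tasks take turns, one per phase, in the role of $\tau$ in Lemma V.1. There are at most $2m$ tasks, so a phase has at most $T+2m$ jobs. For $T$ large compared with $m$, Lemmas V.1 and V.2 give the bound under every reduction.

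If the reduction depends only on the utilizations, give period $1$ to a task maximizing $D(\tau)$, and period $T$ to all others.

For the third claim, use the tasks of Theorem III.1. Each of them has $D(\tau)=p$, however ties are broken. Give one of them period $1$, give all other tasks a large period $T$, and apply Lemma V.1. ∎

The simulations in [1], [3] found averages below three preemptions per job. By Theorem V.1, no packing rule turns this into a constant guarantee for RUN.

## VI. Related Work

The dual and packing operations, the fixed-utilization model and the halving argument are due to Regnier, Lima and Massa [1]. With Levin and Brandt, they developed the method into RUN and bounded its preemptions in terms of the number of levels [2], [3]. They also used sets of equal utilizations to force additional levels. To our knowledge, their $O(\log m)$ was the best published bound on both quantities for RUN, and the minimum depth over all packings had not been studied.

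Other optimal schedulers include DP-Fair [6], U-EDF [7] and QPS, which is compared with RUN in [8]. Our lower bounds concern a fixed tree of dual and packing operations. They do not constrain these schedulers, or any scheduler that regroups tasks at run time.

On equal utilizations, greedy packing iterates the map $u\mapsto1-\lfloor1/u\rfloor u$, which generates the Pierce expansion of $u$. Erdős and Shallit [9] studied the lengths of these expansions. Chase and Pandey [10] obtained length $\Omega(\log n/\log\log n)$, for every large denominator $n$, from fractions near $1-1/e$. The lower bound of Theorem III.1 is a scheduling form of that idea.

Kan [5] estimated the least continuant with bounded entries and a given sum, and the rate $(2+\sqrt3)^{1/3}$ is the case of entries at most two. Treating nearly equal items as one type is standard in bin packing [11]. In Lemma IV.6, the types are separated at fractions of small denominator so that bins stay feasible at every level of the tree.

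## VII. Conclusion

The worst-case number of levels in a reduction to uniprocessor has been determined up to an additive constant. It is doubly logarithmic in the number of processors, and tasks of equal utilization already attain it. Reaching it can require more bins than necessary at intermediate levels. The same packings give RUN its best possible worst-case order of preemptions for fixed-utilization tasks.

Two questions remain open. One is whether a simple look-ahead heuristic achieves doubly logarithmic depth with a small additive constant. The other is whether the preemption lower bound holds for periodic tasks when the packing may depend on the periods.

## References

[1] P. Regnier, G. Lima, and E. Massa, "An optimal real-time scheduling approach: From multiprocessor to uniprocessor," arXiv:1104.3523, 2011.

[2] P. Regnier, G. Lima, E. Massa, G. Levin, and S. Brandt, "RUN: Optimal multiprocessor real-time scheduling via reduction to uniprocessor," in *IEEE Real-Time Systems Symp.*, 2011.

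[3] P. Regnier, G. Lima, E. Massa, G. Levin, and S. Brandt, "Multiprocessor scheduling by reduction to uniprocessor: An original optimal approach," *Real-Time Systems*, vol. 49, 2013.

[4] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

[5] I. D. Kan, "Methods for estimating of continuants, corrected version," arXiv:2106.03789, 2021.

[6] G. Levin, S. Funk, C. Sadowski, I. Pye, and S. Brandt, "DP-FAIR: A simple model for understanding optimal multiprocessor scheduling," in *Euromicro Conf. on Real-Time Systems*, 2010.

[7] G. Nelissen, V. Berten, V. Nélis, J. Goossens, and D. Milojevic, "U-EDF: An unfair but optimal multiprocessor scheduling algorithm for sporadic tasks," in *Euromicro Conf. on Real-Time Systems*, 2012.

[8] E. Massa, G. Lima, and P. Regnier, "From RUN to QPS: New trends for optimal real-time multiprocessor scheduling," *Int. J. Embedded Systems*, vol. 8, no. 5/6, 2016.

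[9] P. Erdős and J. O. Shallit, "New bounds on the length of finite Pierce and Engel series," *Sém. Théor. Nombres Bordeaux*, vol. 3, pp. 43–53, 1991.

[10] Z. Chase and M. Pandey, "On the length of Pierce expansions," arXiv:2211.08374, 2022.

[11] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, pp. 349–355, 1981.
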